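# A Dithered Quantizer for Logistic Regression and Support Vector Machines with an Optimal Bit–Sample Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares can be solved to any accuracy from examples stored with a constant number of bits per entry, because dithering allows the quantization bias to be removed. To our knowledge, it has remained open whether the same holds for logistic regression and other generalized linear models. We answer this question in the distribution-free setting, allowing arbitrary randomized vector quantizers. Consider high-dimensional features with entries of unit size, weights of unit norm, and $b$ bits per entry. Up to polynomial factors, the sample complexity of excess risk $\varepsilon$ is $\exp(\Theta(4^{-b}\log^2(1/\varepsilon)))$ for the logistic loss and $\exp(\Theta(4^{-b}/\varepsilon^2))$ for the hinge loss. Hence logistic regression with polynomially many examples needs $\frac12\log_2\log(1/\varepsilon)-O(1)$ bits per entry. With $O(1)$ further bits, a dithered quantizer recovers the standard full-precision rate. We also characterize the smooth convex classification losses that can be learned from a constant number of bits per entry.

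## 1 Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d. from an unknown distribution $P$, with $X_i\in\mathbb R^d$, $\|X_i\|\le1$ and $Y_i\in\{\pm1\}$. For a convex 1-Lipschitz loss $\ell$, a basic learning task is to minimize
$$L_P(w)=\mathbb E\,\ell(Y\langle w,X\rangle)\qquad\text{over }\mathcal W=\{w:\|w\|\le B\}.$$
The main examples are the logistic loss $\log(1+e^{-t})$ and the hinge loss $(1-t)_+$. We study the case where each example is reduced to a short bit string before training begins. This happens when examples are transmitted once by separate devices, or are written to low-precision storage as they arrive.

**Definition 1.** An *$m$-bit scheme* consists of encoders $Q_i(X_i,Y_i,U)\in\{0,1\}^m$ and a learner that maps $U$ and the $n$ messages to some $\hat w\in\mathcal W$. Here $U$ is shared randomness, independent of the data. The *sample complexity* $N$ is the least $n$ for which some $m$-bit scheme satisfies, for every $P$,
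$$\mathbb P\Big(L_P(\hat w)-\min_{\mathcal W}L_P\le\varepsilon\Big)\ge\frac34 .$$
Throughout, we write
$$k=\min\{m,d\},\qquad s=\frac{B\,2^{-m/k}}{\sqrt k}.\tag{1.1}$$

When $m=bd$ we speak of $b$ bits per entry. After rescaling, features with entries of unit size and weights of unit norm correspond to $B=\sqrt d$. In that case $s=2^{-b}$ for $b\ge1$.

### 1.1 Related Works

Quadratic objectives depend on the data through second moments only, and these can be estimated from very coarse dithered measurements. Zhang et al. [16] used two independent stochastic roundings of each example to obtain unbiased least squares gradients. Dirksen, Maly and Rauhut [8] proved near-optimal bounds for covariance estimation from two dithered signs per entry. Hill and Slawski [10] study linear regression from 1-bit data.

For other losses, the simplest method is to round stochastically and ignore the bias. This perturbs the score $\langle w,X\rangle$ by centered noise of standard deviation $O(s)$. The risk then changes by $O(s)$ for the hinge loss and by $O(s^2)$ for the logistic loss. For $B=\sqrt d$, accuracy $\varepsilon$ is therefore reached with
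$$b=\log_2(1/\varepsilon)+O(1)\ \ \text{(hinge)},\qquad b=\tfrac12\log_2(1/\varepsilon)+O(1)\ \ \text{(logistic)}.\tag{1.2}$$
To reduce the bias, [16] approximates $\ell'$ by a polynomial and uses one independent quantization per degree. Related constructions appear in learning from noisy copies of an example [5] and in local privacy [14].

The closest lower bounds are due to Dagan and Feldman [6]. For certain convex losses they prove bounds of the form $n\ge2^{-O(m)}\exp(\min\{d,1/\varepsilon\}^{c})$ with a small constant $c<1$, together with analogues for large-margin classification. Bullins, Hazan and Koren [4] prove limits on precision when only some attributes of each example are observed.

A parallel theory exists for covariates observed with additive Gaussian error. There, unbiased correction is tied to entire functions [12], and deconvolution rates are logarithmic [9]. These results concern one fixed noise channel, whereas in Definition 1 the channel can be designed.

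### 1.2 Two Gaps in the Existing Results

**Lower Bounds.** Because of the factor $2^{-O(m)}$, the bounds of [6] are void at one bit per entry. They leave open whether a well-designed 2-bit quantizer could learn every convex loss from polynomially many examples.

**Dependence on the Loss.** The requirements in (1.2) do not improve when more examples are available, and the degree used in [16] grows with both $B$ and $1/\varepsilon$. Neither tells us how many examples compensate for a lost bit, or which losses behave like the squared loss.

### 1.3 Our Contributions

We close both gaps. For $B=\sqrt d$ and $b\ge1$, the results are as follows; the parameter ranges are given in Theorem 3 and Corollary 1.

| Loss | $\log N$ below the threshold | Threshold for polynomial $N$ (bits per entry) |
|---|---|---|
| logistic | $\Theta(4^{-b}\log^2(1/\varepsilon))$ | $\frac12\log_2\log(1/\varepsilon)\pm O(1)$ |
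| hinge | $\Theta(4^{-b}/\varepsilon^2)$ | $\log_2(1/\varepsilon)-\frac12\log_2\log(d/\varepsilon)\pm O(1)$ |

Thus (1.2) is nearly optimal for the hinge loss, but uses exponentially more bits than necessary for the logistic loss. The bounds hold for general $B$ and also below one bit per entry. Theorem 4 gives a necessary and sufficient condition for a smooth loss to be learnable from $O(1)$ bits per entry.

All of these results come from one fact. The best $m$-bit quantizer passes the frequency $\xi$ of the score with attenuation $\exp(-\Theta(s^2\xi^2))$, as Gaussian noise of standard deviation $s$ would.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\log$ for the natural logarithm, $\imath$ for the imaginary unit, and $\phi_\lambda$ for the density of $\mathcal N(0,\lambda^2)$. The letters $C,c$ denote positive absolute constants that may change between occurrences. The risk depends only on the law of $V=YX$, so we work with $V$. We use the window
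$$K(t)=\Big(\frac{\sin(t/4)}{t/4}\Big)^4 .$$
It is the characteristic function of a continuous density supported on $[-1,1]$. It satisfies $0\le K\le1$ and $\int t^2K(t)\,dt<\infty$.

For the two main losses we set
$$\omega=\log(1/\varepsilon)\ \ \text{(logistic)},\qquad \omega=1/\varepsilon\ \ \text{(hinge)}.$$
In statements involving $\omega$ we assume $B\ge8$ and $\varepsilon\le\varepsilon_0$ for a small absolute constant $\varepsilon_0$. For the logistic loss we also assume $\varepsilon\le1/B$.

**Overview.** Section 2 constructs the scheme. Section 3 states the matching lower bound and the characterization. Section 4 proves the lower bound, and Section 5 discusses its scope. Two proofs are deferred to Appendices A and B.

## 2 A New $m$-Bit Scheme

### 2.1 The Quantizer

We round $V$ and then record random signs of the residual. This two-stage design is used for inner product estimation in [15], and the sign identity below is standard in 1-bit compressed sensing [11]. We add a dither that gives every sign's argument unit variance, so the norm of the residual need not be stored. Assume $k\ge2$.

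*First stage.* If $m<5d$, put $V_0=0$ and $r=1$. Otherwise let $\Delta=32\cdot2^{-m/d}\le1$, let $V_0$ be a nearest point to $V$ in $(\Delta/\sqrt d)\mathbb Z^d$, and put $r=\Delta/2$. The integer vector representing $V_0$ has $\ell_1$ norm at most $d(1/\Delta+1/2)$. The number of such vectors is at most
$$\big(2e(1/\Delta+3/2)\big)^d\le(16/\Delta)^d=2^{m-d}.$$
In both cases at least $k$ bits remain, and $\|V-V_0\|\le r\le\min\{1,32\cdot2^{-m/k}\}$.

*Second stage.* Let $u=(V-V_0)/r$. Using independent shared $g_j\sim\mathcal N(0,I_d)$ and dithers $\tau_j\sim\mathcal N(0,1)$, fresh for each example, store
$$q_j=\operatorname{sign}\Big(\langle g_j,u\rangle+\sqrt{1-\|u\|^2}\,\tau_j\Big),\qquad j=1,\dots,k.$$
The learner forms $D_j=r\sqrt{\pi/2}\,q_jg_j$.

**Lemma 1.** *Given $V$, the $D_j$ are i.i.d., with $\mathbb ED_j=V-V_0$ and $\mathbb ED_jD_j^\top=\frac\pi2r^2I_d$.*

*Proof.* The argument $T$ of the sign is standard normal, and $\mathbb E[g_j\mid T]=uT$. Hence $\mathbb E[q_jg_j]=u\,\mathbb E|T|=\sqrt{2/\pi}\,u$. The second identity follows from $q_j^2=1$. ∎

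### 2.2 The Learner

We first estimate complex exponentials of the score, using the Poisson product estimator from the Monte Carlo literature (see [2]). Let $M=k/12$, draw $J\sim\mathrm{Poisson}(M)$, and set
$$\Pi(\xi)=e^{\imath\xi\langle w,V_0\rangle}\prod_{j=1}^J\Big(1+\frac{\imath\xi\langle w,D_j\rangle}{M}\Big).$$
We reserve the first $\lfloor k/2\rfloor$ signs for this product. They run out with probability
$$\mathbb P(J>k/2)\le(e/6)^{k/2}\le2^{-k/2}.\tag{2.1}$$
In the analysis we supply fresh independent copies of $D_1$ when this happens, and we count the event as a failure at the end.

**Lemma 2.** *Let $\sigma^2=6\pi r^2B^2/k$, so that $\sigma\le140s$. Given $V$, for all $w\in\mathcal W$ and $\xi\in\mathbb R$,*
$$\mathbb E\,\Pi(\xi)=e^{\imath\xi\langle w,V\rangle},\qquad \mathbb E|\Pi(\xi)-\mathbb E\Pi(\xi)|^2\le\sigma^2\xi^2e^{\sigma^2\xi^2}.$$

*Proof.* For i.i.d. integrable $a_j$ independent of $J$, we have $\mathbb E\prod_{j\le J}a_j=\exp(M(\mathbb Ea_1-1))$. Apply this to the factors of $\Pi$ and to their squared moduli. By Lemma 1 we obtain the stated mean and
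$$\mathbb E|\Pi(\xi)|^2=\exp\Big(\frac{\pi r^2\|w\|^2\xi^2}{2M}\Big)\le e^{\sigma^2\xi^2}.$$
Finally use $e^x-1\le xe^x$. ∎

By superposition, any band-limited function of the score can be estimated without bias.

**Theorem 1.** *Let $B\ge1$ and $\varepsilon\le1$. Suppose that $\tilde\ell$ is convex, differentiable and 1-Lipschitz, and that $h$ is a real function, such that on $[-B,B]$*
$$|\tilde\ell-\ell|\le\frac{\varepsilon}{40},\qquad|h-\tilde\ell'|\le\frac{\varepsilon}{40B},\qquad h'(t)=\int_{-\Omega}^{\Omega}e^{\imath\xi t}\psi(\xi)\,d\xi$$
*with $\psi$ bounded. Put*
$$A=\sigma\int_{-\Omega}^\Omega|\psi(\xi)|e^{\sigma^2\xi^2/2}d\xi,\qquad n=\Big\lceil500(4+A^2)\frac{dB^2}{k\varepsilon^2}\Big\rceil.$$
*If $n\le2^{k/2}/20$, then $N\le n$.*

*Proof.* From one stored example and a point $w\in\mathcal W$, form
$$\hat h=h(0)+\operatorname{Re}\int_{-\Omega}^\Omega\frac{\Pi(\xi)-1}{\imath\xi}\,\psi(\xi)\,d\xi,\qquad \hat V=V_0+\frac1{\lceil k/2\rceil}\sum_{j>\lfloor k/2\rfloor}D_j .$$
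Condition on $V$. By Lemma 2, Fubini's theorem and Minkowski's inequality, $\hat h$ has mean $h(\langle w,V\rangle)\in[-2,2]$ and standard deviation at most $A$. By Lemma 1, $\hat V$ has mean $V$, and $\mathbb E\|\hat V\|^2\le1+\pi d/k\le5d/k$. The two are conditionally independent. Thus $G=\hat h\hat V$ satisfies
$$\mathbb E[G\mid V]=h(\langle w,V\rangle)V,\qquad\mathbb E\|G\|^2\le\Gamma^2:=5(4+A^2)d/k .$$

Run projected stochastic gradient descent on $\mathcal W$ from $w_1=0$ with step size $B/(\Gamma\sqrt n)$, computing $G_i$ from example $i$ at $w_i$. Let $\hat w$ be the average iterate, and let $w^*$ minimize $L_P$ over $\mathcal W$. Telescoping $\|w_i-w^*\|^2$ gives
$$\frac1n\sum_{i=1}^n\mathbb E\langle G_i,w_i-w^*\rangle\le\frac{B\Gamma}{\sqrt n}\le\frac\varepsilon{10}.$$
Replacing $h$ by $\tilde\ell'$ changes the left side by at most $\varepsilon/20$. We then use the convexity of $\tilde\ell$, and replace $\tilde\ell$ by $\ell$ at a further cost of $\varepsilon/20$. This gives $\mathbb EL_P(\hat w)-L_P(w^*)\le\varepsilon/5$. By Markov's inequality and (2.1), the failure probability is at most $1/5+n2^{-k/2}\le1/4$. ∎

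**Theorem 2.** *For the logistic and hinge losses,*
$$N\le C\,\frac dk\,\frac{B^2}{\varepsilon^2}\,\exp(Cs^2\omega^2),\tag{2.2}$$
*provided that the right side is at most $2^{k/2}/20$. For the logistic loss, the exponential factor can be omitted when $s^2\omega\le c$.*

*Proof.* For the logistic loss, $\ell''(t)=\int e^{\imath\xi t}\psi(\xi)d\xi$ with
$$\psi(\xi)=\frac{\xi}{2\sinh\pi\xi}\le Ce^{-2|\xi|}.$$
Take $\tilde\ell=\ell$ and $h(0)=\ell'(0)$, and truncate $\psi$ at $\Omega=\pi^{-1}\log(80B/\varepsilon)\in[1,C\omega]$. Then
$$|h-\ell'|\le2\int_\Omega^\infty\frac{d\xi}{\sinh\pi\xi}\le2e^{-\pi\Omega}=\frac{\varepsilon}{40B}.$$
Moreover $A\le C\sigma e^{\sigma^2\Omega^2/2}\le Ce^{\sigma^2\Omega^2}$. If $s^2\omega\le c$, then $\sigma^2\Omega\le2$. The integrand defining $A$ is then at most $Ce^{-|\xi|}$, so $A\le C$.

For the hinge loss, let $\tilde\ell$ be the convolution of $\ell$ with the probability density proportional to $K(\Omega t)$, and let $h=\tilde\ell'$. Then $|\tilde\ell-\ell|\le C/\Omega$, so we may take $\Omega=C/\varepsilon$. Since $h'$ is a translate of that density, $\psi$ is supported on $[-\Omega,\Omega]$ and $|\psi|\le1/(2\pi)$. Hence $A\le\sigma\Omega e^{\sigma^2\Omega^2/2}\le e^{\sigma^2\Omega^2}$. In both cases Theorem 1 applies. ∎

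## 3 Optimality over All Quantizers

The exponential factor in (2.2) comes from the variance of one particular estimator. Our main theorem shows that no encoder or learner can avoid it.

**Theorem 3.** *For the logistic and hinge losses, let $S=\min\{s^2\omega^2,k\}$. If $S\ge C\log(B/\varepsilon)$, then*
$$N\ge\exp(cS).$$
*Together with Theorem 2, this gives*
$$\log N=\Theta(s^2\omega^2)\qquad\text{whenever}\qquad C\log(Bd/\varepsilon)\le s^2\omega^2\le ck .$$

*A Proof Sketch for Theorem 3.* We build two distributions that differ by a rapid oscillation along a random direction. A quantizer with $2^m$ cells must place distant points in the same cell, and the oscillation averages out over such a cell. The loss still detects the oscillation, through the kink of the hinge loss or the complex poles of the logistic derivative. Adding the same atom to both distributions turns this difference into a conflict between their minimizers. The complete proof is in Section 4.

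**Corollary 1.** *Let $m=bd$ with $b\ge1$. Put $\Lambda=\log(B/\varepsilon)$ and $b^*=\log_2\big(B\omega/\sqrt{d\Lambda}\big)$.*

1. *If $b\ge b^*$ and $d\ge C\Lambda$, then $N\le(B/\varepsilon)^C$. For the logistic loss, if moreover $b\ge b^*+C$, then $N\le CB^2/\varepsilon^2$.*
2. *If $b=b^*-j$ with $j\ge C$ and $d\ge C4^j\Lambda$, then $N=(B/\varepsilon)^{\Theta(4^j)}$.*

*Proof.* Here $k=d$ and $s^2\omega^2=4^{b^*-b}\Lambda$. For the logistic loss, $\Lambda\le2\omega$. Apply Theorems 2 and 3. ∎

**Remark 1 (Less Than One Bit per Entry).** For $m\le d$ we have $s^2=B^2/(4m)$, so the exponent in Theorem 3 is $\Theta(B^2\omega^2/m)$ and does not involve $d$. For the hinge loss with $d\ge B/\varepsilon$, the choice $m=\lceil B/\varepsilon\rceil$ gives $N\ge\exp(cB/\varepsilon)$. By monotonicity, this also holds for all shorter messages.

**Remark 2 (Interaction).** An encoder that knows the current iterate can quantize the gradient itself, as in [1]. By Lemma 1, $O(dB^2/(k\varepsilon^2))$ examples then suffice for every convex 1-Lipschitz loss. The cost in Theorem 3 is therefore due to quantizing before training.

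We now ask which losses can be learned from a constant number of bits per entry. Fix $B=\sqrt d$. Call $\ell$ *$b$-bit learnable* if there is $\kappa>0$ such that, with $m=bd$, we have $N\le(d/\varepsilon)^\kappa$ for all $\varepsilon\le1/2$ and $d\ge\kappa\log(1/\varepsilon)$.

**Theorem 4.** *Let $\ell$ be convex and 1-Lipschitz, with Lipschitz derivative and $\ell'(0)<0$. The following are equivalent.*

- *(a) $\ell$ is $b$-bit learnable for some integer $b\ge1$.*
- *(b) $\ell$ is 1-bit learnable.*
- *(c) $\ell'$ extends to an entire function satisfying $|\ell'(x+\imath y)|\le C_\ell(1+|x|)^{C_\ell}e^{C_\ell y^2}$ for some $C_\ell$.*

The proof is in Appendix B. The condition $\ell'(0)<0$ is the usual calibration condition for convex classification losses. The hinge loss smoothed by a Gaussian satisfies (c). The logistic loss and the Huberized hinge loss do not.

## 4 The Proof of the Main Theorem

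We need a bound on the Fourier transform of the sphere, which is proved in Appendix A.

**Lemma 3.** *If $\theta$ is uniform on the unit sphere of $\mathbb R^p$ with $p\ge3$, then for all $a\in\mathbb R^p$,*
$$|\mathbb Ee^{\imath\langle\theta,a\rangle}|\le\sqrt2\exp\Big(-\min\Big\{\frac{\|a\|^2}{4p},\frac p8\Big\}\Big).$$

The next lemma is the converse of Lemma 2.

**Lemma 4.** *Let $Z\sim\mathcal N(0,I_p)$, let $\theta$ be as in Lemma 3, and let $Q:\mathbb R^p\to\{0,1\}^m$ be measurable. For every real $T$,*
$$\mathbb E_\theta\sum_a\Big|\mathbb E_Z\big[e^{\imath T\langle\theta,Z\rangle}\mathbf 1(Q(Z)=a)\big]\Big|\le2\exp\Big(-\frac{\min\{T^24^{-m/p},\,p\}}{32}\Big).$$

*Proof.* Let $Z,Z'$ be conditionally i.i.d. given $Q(Z)$. By Jensen's inequality, the square of the left side is at most
$$\mathbb E_\theta\,\mathbb E\Big|\mathbb E\big[e^{\imath T\langle\theta,Z\rangle}\mid Q(Z)\big]\Big|^2=\mathbb E_{Z,Z'}\,\mathbb E_\theta\,e^{\imath T\langle\theta,Z-Z'\rangle}.\tag{4.1}$$
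The unit ball has volume at most $(2\pi e/p)^{p/2}$, so every ball of radius $\rho$ has Gaussian measure at most $(e\rho^2/p)^{p/2}$. Given a cell of probability $p_a>0$, the event $\|Z-Z'\|\le\rho$ thus has conditional probability at most $(e\rho^2/p)^{p/2}/p_a$. Take $\rho^2=p\,4^{-m/p}/4$ and average over the cells:
$$\mathbb P(\|Z-Z'\|\le\rho)\le2^m(e\rho^2/p)^{p/2}=(e/4)^{p/2}\le e^{-p/8}.$$
Outside this event we apply Lemma 3. It follows that (4.1) is at most $(1+\sqrt2)\exp(-\min\{T^24^{-m/p},p\}/16)$. ∎

Steps 1 and 2 below apply to a general loss and are used again in Appendix B.

### Step 1: Two Distributions That Quantize Alike

Assume $k\ge4$ and $m\le k(k-1)$. Put $p=k-1$ and $\lambda=B/(16\sqrt k)$, so that $\lambda\ge s/8$. For $z\in\mathbb R^p$ define
$$v(z)=\Big(\frac12,\ \frac{z}{4\sqrt k}\,\mathbf 1(\|z\|\le3\sqrt k)\Big).$$
For a unit vector $\theta\in\mathbb R^p$ and $|x|\le B/8$, define $w_{x,\theta}=(2x,\frac B4\theta)$. We pad both vectors with zeros to dimension $d$. Then $\|v(z)\|\le1$, $\|w_{x,\theta}\|\le B/2$, and
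$$\langle w_{x,\theta},v(Z)\rangle=x+\tilde t,\qquad\text{where }t=\lambda\langle\theta,Z\rangle,\quad\tilde t=t\,\mathbf 1(\|Z\|\le3\sqrt k).$$

Fix $\Omega>0$ and a phase $\chi$. Let $F\ge0$ be the characteristic function of a distribution on $[-\Omega,\Omega]$, and put $g(t)=F(t)\cos(2\Omega t+\chi)$. Then $g$ is a superposition of exponentials $e^{\imath\xi t}$ with $|\xi|\ge\Omega$, of total weight at most one. With $\mathbb E$ referring to $Z\sim\mathcal N(0,I_p)$, let
$$\zeta=\mathbb EF(t),\qquad\zeta_1=\mathbb Eg(t),\qquad\text{so that }|\zeta_1|\le e^{-\lambda^2\Omega^2/2}.\tag{4.2}$$
Let $\mathbb E_\pm$ denote expectation when $Z$ has density $(F(t)\pm g(t))/(\zeta\pm\zeta_1)$ with respect to $\mathcal N(0,I_p)$. Let $\mu^\theta_\pm$ be the resulting laws of $v(Z)$. The laws of $t$ and $\tilde t$ do not depend on $\theta$.

For two laws $P_\pm$ of $V$, define
$$\operatorname{gap}(P_+,P_-)=\min_{\mathcal W}(L_{P_+}+L_{P_-})-\min_{\mathcal W}L_{P_+}-\min_{\mathcal W}L_{P_-}.$$

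**Lemma 5.** *Suppose that for every $\theta$ there are $\nu\in[0,1]$ and $v_0$ in the unit ball such that the mixtures $P_\pm=\nu\mu^\theta_\pm+(1-\nu)\delta_{v_0}$ have gap greater than $2\varepsilon$. Then*
$$N\ge\frac\zeta8\exp\big(2^{-15}\min\{s^2\Omega^2,k\}\big).$$

*Proof.* We realize a law of $V$ by taking $Y$ uniform and independent of $V$, and $X=YV$. We count the labels as part of $U$, which can only help the learner.

No $w\in\mathcal W$ is $\varepsilon$-optimal for both $P_+$ and $P_-$. So for a successful scheme, the two laws of the learner's input are at total variation distance at least $1/2$, for every $\theta$.

Fix $U$ and an index $i$, and let $Q(z)$ be the $i$-th message when $V_i=v(z)$. This map does not depend on $\theta$. The atom contributes equally under $P_+$ and $P_-$. Normalizing two nonnegative vectors $f_\pm$ gives distributions at total variation distance at most $\|f_+-f_-\|_1/\max_\pm\|f_\pm\|_1$. Hence the two laws of the $i$-th message are at distance at most
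$$\frac2\zeta\sum_a\big|\mathbb E[g(t)\mathbf 1(Q(Z)=a)]\big| .$$
We average over $\theta$ and apply Lemma 4 with $|T|\ge\lambda\Omega$. Since $m\le k(k-1)$, we have $4^{-m/p}\ge4^{-m/k}/4$, so $T^24^{-m/p}\ge s^2\Omega^2/1024$. The average is therefore at most
$$\frac4\zeta\exp\big(-2^{-15}\min\{s^2\Omega^2,k\}\big).$$
The messages are independent given $U$. Summing over $i$ and averaging over $U$ proves the claim. ∎

We record two estimates. First, suppose that $|\zeta_1|\le\zeta/2$ and $|H(u)|\le|u|$ for all $u$. Since $\mathbb P(\|Z\|>3\sqrt k)\le e^{-2k}$ under the Gaussian law, the Cauchy–Schwarz inequality gives
$$|\mathbb E_\pm H(x+\tilde t)-\mathbb E_\pm H(x+t)|\le\frac4\zeta(2|x|+\lambda)e^{-k}\le\frac{2Be^{-k}}\zeta.\tag{4.3}$$
Second, with $I_0=\mathbb E[H(x+t)F(t)]$ and $I_1=\mathbb E[H(x+t)g(t)]$,
$$|\mathbb E_+H(x+t)-\mathbb E_-H(x+t)|=\frac{2|I_1\zeta-I_0\zeta_1|}{\zeta^2-\zeta_1^2}\ge\frac2\zeta\Big(|I_1|-\frac{|I_0|}\zeta|\zeta_1|\Big).\tag{4.4}$$

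### Step 2: Choosing the Atom for a Smooth Loss

**Lemma 6.** *Let $\ell$ be as in Theorem 4, and put $H(u)=u\ell'(u)$. Let $\mu_\pm$ be laws on the unit ball, let $\|w_0\|\le B/2$, and let $\varrho\ge1$ satisfy $\mathbb E_{\mu_\pm}\langle w_0,V\rangle^2\le\varrho^2$. Put*
$$\eta=\tfrac12\big|\mathbb E_{\mu_+}H(\langle w_0,V\rangle)-\mathbb E_{\mu_-}H(\langle w_0,V\rangle)\big|.$$
*Then there are $\nu\in[0,1]$ and $v_0$ in the unit ball such that $P_\pm=\nu\mu_\pm+(1-\nu)\delta_{v_0}$ have gap at least $c_\ell\,\eta^2/\varrho^4$, where $c_\ell>0$ depends only on $\ell$.*

*Proof.* Let $\beta\ge1$ be a Lipschitz constant of $\ell'$, and put $\gamma=|\ell'(0)|/2$ and $t_0=\gamma/\beta$. Then $\ell'\le-\gamma$ on $[-t_0,t_0]$. Define
$$\bar g=\tfrac12\big(\nabla L_{\mu_+}(w_0)+\nabla L_{\mu_-}(w_0)\big),\qquad v_0=t_0\bar g/\varrho .$$
Since $\|\bar g\|\le1$ and $|\langle w_0,\bar g\rangle|\le\varrho$, we have $\|v_0\|\le1$ and $|\langle w_0,v_0\rangle|\le t_0$. Set
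$$a=-\ell'(\langle w_0,v_0\rangle)\,t_0/\varrho\in[\gamma t_0/\varrho,1],\qquad\nu=\frac a{1+a}.$$
The gradient of $\frac12(L_{P_+}+L_{P_-})$ at $w_0$ is $\nu\bar g-(1-\nu)a\bar g=0$. By convexity, $w_0$ minimizes the sum.

The functions $\alpha\mapsto L_{P_\pm}(\alpha w_0)$ have opposite derivatives at $\alpha=1$, of magnitude $\nu\eta$. Their derivatives are $\beta\varrho^2$-Lipschitz. Since $\eta\le\varrho$, a step of length $\nu\eta/(\beta\varrho^2)\le1$ keeps $\alpha w_0$ in $\mathcal W$. Taken in the appropriate direction, it lowers each function by at least $\nu^2\eta^2/(2\beta\varrho^2)$. Finally, $\nu\ge\gamma t_0/(2\varrho)$. ∎

### Step 3: Choosing the Parameters

From now on, assume $S\ge C\log(B/\varepsilon)$ with $C$ large. Then $k\ge4$ and $s\omega\ge1$, so
$$m/k\le\log_2(B\omega)\le\log_2(B/\varepsilon)\le k-1.$$
Thus Step 1 applies. Take $\chi=0$ and
$$F(t)=K(t),\ \ \Omega=\frac{\omega}{8\pi}\quad\text{(logistic)},\qquad F(t)=K(\Omega t),\ \ \Omega=\frac{c_1\omega}{15}\quad\text{(hinge)}.$$
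Here $c_1\le1$ is an absolute constant fixed in Step 5. For small $\varepsilon_0$, $\Omega$ exceeds any prescribed constant, so both windows are admissible.

Because $K\ge1/2$ on $[-1,1]$, in both cases $\zeta\ge c/(1+\lambda\Omega)\ge c\varepsilon/B$. Also $\lambda^2\Omega^2\ge cS$. Taking $C$ large therefore ensures that $|\zeta_1|\le\zeta/2$ and that the error in (4.3) is at most $\varepsilon$.

### Step 4: The Gap for the Logistic Loss

Take $x=0$. We have $H(t)=t\ell'(t)=-t/2+H_e(t)$, where $H_e(t)=\frac t2\tanh\frac t2$. By symmetry, the odd term contributes nothing to $I_0$ or $I_1$.

Since $\phi_\lambda$ decreases in $|t|$, Chebyshev's association inequality gives
$$\frac{\mathbb E[t^2K(t)]}\zeta\le\frac{\int t^2K}{\int K}.$$
Hence $|I_0|/\zeta\le C$ and $\mathbb E_\pm t^2\le C$. Also $\zeta\le C\phi_\lambda(0)$.

It remains to estimate
$$I_1=\int H_e(t)K(t)\phi_\lambda(t)e^{2\imath\Omega t}\,dt .$$
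Move the contour to $\operatorname{Im}t=2\pi$. The only pole crossed is $t=\imath\pi$, where $H_e$ has residue $\imath\pi$. Its contribution has modulus
$$2\pi^2K(\imath\pi)\,\phi_\lambda(0)\,e^{\pi^2/(2\lambda^2)}e^{-2\pi\Omega}\ge\phi_\lambda(0)e^{-2\pi\Omega}.$$
On the new contour, $|H_e(t)|\le|t|/2$, $|K(t)|\le C|t|^{-4}$, and $|\phi_\lambda(t)|\le\phi_\lambda(0)e^{2\pi^2/\lambda^2}$. The hypothesis on $S$ gives $s^2\omega\ge C$, and hence $\lambda^2\Omega\ge2\pi$. The remaining integral is therefore at most
$$C\phi_\lambda(0)e^{2\pi^2/\lambda^2-4\pi\Omega}\le C\phi_\lambda(0)e^{-3\pi\Omega}.$$
The same shift, which now crosses no pole, gives $|\zeta_1|\le C\phi_\lambda(0)e^{-3\pi\Omega}$.

Substituting into (4.4) and using (4.3), we obtain
$$|\mathbb E_+H(\tilde t)-\mathbb E_-H(\tilde t)|\ge ce^{-2\pi\Omega}-2\varepsilon=c\varepsilon^{1/4}-2\varepsilon .$$
Apply Lemma 6 with $w_0=w_{0,\theta}$ and $\varrho=C$. For small $\varepsilon_0$, it yields a gap of at least $c\sqrt\varepsilon>2\varepsilon$.

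### Step 5: The Gap for the Hinge Loss

*5.1) The first absolute moments differ.* Under $\mathbb E_\pm$, the variable $\tau=\Omega t$ has density proportional to
$$K(\tau)(1\pm\cos2\tau)\,e^{-\tau^2/(2\lambda^2\Omega^2)}.$$
The function $K(\tau)\cos2\tau$ is the characteristic function of a continuous even density $f$ supported on $1\le|\xi|\le3$. In particular, it has integral zero. From $|\tau|=\pi^{-1}\int(1-\cos\xi\tau)\xi^{-2}d\xi$ and Fourier inversion,
$$\int|\tau|K(\tau)\cos2\tau\,d\tau=-2\int\frac{f(\xi)}{\xi^2}\,d\xi\le-\frac29 .$$
By dominated convergence, $\mathbb E_+|\tau|$ and $\mathbb E_-|\tau|$ tend to distinct finite limits as $\lambda\Omega\to\infty$. So there is an absolute $c_1\in(0,1]$ such that, for all sufficiently large $\lambda\Omega$,
$$\big|\mathbb E_+|t|-\mathbb E_-|t|\big|\ge c_1/\Omega,\qquad\mathbb E_\pm|t|\le C/\Omega .$$
By Step 3 and (4.3), the numbers $e_\pm=\mathbb E_\pm|\tilde t|$ satisfy $|e_+-e_-|\ge13\varepsilon$ and $e_\pm\le2$.

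*5.2) Choosing the atom.* Write $v(Z)=(\frac12,V')$ and $\bar{\mathbb E}=\frac12(\mathbb E_++\mathbb E_-)$. With the convention $\operatorname{sign}(0)=0$, let
$$a=\bar{\mathbb E}[V'\operatorname{sign}\tilde t\,],\qquad v_0=(-\tfrac12,a),\qquad\nu=\tfrac23 .$$
Since $\|a\|\le3/4$, the atom lies in the unit ball. Both laws of $Z$ are symmetric, so $V'$ and $\operatorname{sign}\tilde t$ have mean zero. We use $u_+\ge\alpha u$ for $\alpha\in[0,1]$. For every $w=(w_1,w')$,
$$\frac{L_{P_+}(w)+L_{P_-}(w)}2\ge\frac23\,\bar{\mathbb E}\Big[\Big(1-\frac{w_1}2-\langle w',V'\rangle\Big)\frac{1-\operatorname{sign}\tilde t}2\Big]+\frac13\Big(1+\frac{w_1}2-\langle w',a\rangle\Big)=\frac23 .$$
At $w=(2,0)$, both risks equal $2/3$. At $w_{1,\theta}$, which is feasible because $B\ge8$,
$$L_{P_\pm}(w_{1,\theta})=\frac{e_\pm}3+\frac13\Big(2-\frac{e_++e_-}2\Big)=\frac23\pm\frac{e_+-e_-}6 .$$
The gap is therefore at least $|e_+-e_-|/6>2\varepsilon$.

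### Step 6: Combining the Bounds

For both losses, the hypothesis of Lemma 5 holds for every $\theta$. Since $\Omega\ge c\omega$, we get $N\ge(c\varepsilon/B)e^{cS}$. The assumption $S\ge C\log(B/\varepsilon)$ absorbs the prefactor. This proves Theorem 3. ∎

## 5 Concluding Remarks

We determined how examples trade against bits for logistic regression and support vector machines. Below the threshold of Corollary 1, removing $j$ bits per entry makes $\log N$ of order $4^j\log(B/\varepsilon)$. Among smooth calibrated convex Lipschitz losses, a constant number of bits per entry suffices exactly for the entire functions described in Theorem 4. We close with three comments on scope.

**Range of the Bounds.** The bounds on $\log N$ match up to constant factors, which we have not optimized. They match in the range where $\log N$ is at most a small multiple of $\min\{m,d\}$. Beyond that range we give only the lower bound of Theorem 3.

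**Well-Specified Models.** The lower bound concerns distribution-free risk minimization. If the labels follow a logistic model exactly, other estimating equations become available, as they do under Gaussian measurement error [13]. Theorem 3 makes no claim about that case.

**The Storage Model.** Lemma 4 uses a hard limit on the length of each message, so it does not cover a limit on the average length. Our quantizer uses shared randomness. We leave open whether the same trade-off can be reached with private randomness alone.

## Appendix A: The Proof of Lemma 3

By rotation invariance, the expectation equals $\mathbb Ee^{\imath\|a\|\theta_1}$. The coordinate $\theta_1$ has density proportional to $(1-x^2)^{(p-3)/2}$ on $[-1,1]$. This function extends analytically to the upper half-plane, continuously up to $[-1,1]$. We may therefore integrate along $z(x)=x+\imath\tau(1-x^2)$ for any $\tau\ge0$. On this path,
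$$|1-z^2|=(1-x^2)\,\big|1-2\imath\tau x+\tau^2(1-x^2)\big|\le(1-x^2)(1+2\tau^2),\qquad|z'|\le1+2\tau^2 .$$
Let $\rho=\min\{\|a\|,p/\sqrt2\}$ and $\tau=\rho/(2p)$. Since $|e^{\imath\|a\|z}|\le e^{-\rho\tau(1-x^2)}$ and $\rho\tau\le p/4$,
$$|\mathbb Ee^{\imath\|a\|\theta_1}|\le e^{p\tau^2-\rho\tau}\,\mathbb Ee^{\rho\tau\theta_1^2}\le e^{-\rho^2/(4p)}\,\mathbb Ee^{p\theta_1^2/4}.$$
A standard Gaussian vector factors as $G=\|G\|\theta$, with independent factors and $\mathbb E\|G\|^2=p$. Jensen's inequality gives $\mathbb Ee^{p\theta_1^2/4}\le\mathbb Ee^{G_1^2/4}=\sqrt2$. ∎

## Appendix B: The Proof of Theorem 4

In this appendix, constants may depend on $\ell$, $b$ and $\kappa$. Clearly (b) implies (a).

**(a) implies (c).** Let $H(u)=u\ell'(u)$. Fix $x\in\mathbb R$, a phase $\chi$, and $\Omega\ge20$. Apply Step 1 with
$$F\equiv1,\qquad d=\lceil64(1+x^2)+\Omega^2\rceil+b .$$
Then $k=d$, $m\le k(k-1)$, $|x|\le B/8$, $\lambda=1/16$, $s=2^{-b}$ and $\zeta=1$. By (4.2), $|\zeta_1|\le1/2$. Lemma 6 applies with $w_0=w_{x,\theta}$ and $\varrho=C(1+|x|)$, and its quantity $\eta$ does not depend on $\theta$.

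Put $a=2^{-15}4^{-b}$ and $\varepsilon=d\,(9e^{-a\Omega^2})^{1/\kappa}$. We claim that $\eta\le C\varrho^2\sqrt\varepsilon$. If $\varepsilon>1/2$, this follows from $\eta\le\varrho$. Otherwise, since $\kappa\log(1/\varepsilon)\le a\Omega^2\le d$, assumption (a) gives
$$N\le(d/\varepsilon)^\kappa=e^{a\Omega^2}/9 .$$
This is smaller than the bound in Lemma 5, so the hypothesis of that lemma must fail. By Lemma 6, $c_\ell\eta^2/\varrho^4\le2\varepsilon$, which proves the claim.

It follows that $\eta\le C(1+|x|)^3e^{-c\Omega^2}$. By (4.2)–(4.4) and $|I_0|\le1+|x|$,
$$\Big|\int H(x+t)\phi_\lambda(t)\cos(2\Omega t+\chi)\,dt\Big|\le C(1+|x|)^3e^{-c\Omega^2}.$$
For $\Omega<20$ the same bound holds after enlarging $C$. Since $\chi$ is arbitrary, the Fourier transform of $t\mapsto H(x+t)\phi_\lambda(t)$ is bounded by $C(1+|x|)^3e^{-c\xi^2}$.

By Fourier inversion, this function has an entire extension, whose modulus at $\imath y$ is at most $C(1+|x|)^3e^{Cy^2}$. As $\phi_\lambda$ has no zeros, $H$ is entire, and the extensions for different $x$ agree by the identity theorem. Since $\phi_\lambda(\imath y)\ge\phi_\lambda(0)$,
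$$|H(x+\imath y)|\le C(1+|x|)^3e^{Cy^2}.$$
Finally $H(0)=0$, so $\ell'(z)=H(z)/z$ is entire and obeys a bound of the same form.

**(c) implies (b).** For $m=d$ we have $k=d$, $r=1$ and $\sigma^2=6\pi$. Let
$$R=B+\frac{80B}\varepsilon,\qquad\Psi(z)=\int_{-R}^R\phi_1(z-u)\,du,\qquad h_0=\ell'\,\Psi .$$
By Markov's inequality, $|h_0-\ell'|\le\varepsilon/(80B)$ on $[-B,B]$. Since $|\Psi(x+\imath y)|\le e^{y^2/2}\Psi(x)$, assumption (c) gives
$$\int|h_0(x+\imath y)|\,dx\le R^Ce^{Cy^2}.$$
Shifting the contour and optimizing over $y$ shows that the Fourier transform satisfies $|\hat h_0(\xi)|\le R^Ce^{-c\xi^2}$.

Let $h$ be the inverse transform of $\hat h_0$ restricted to $[-\Omega,\Omega]$, where $\Omega=C\sqrt{\log R}$ with $C$ large. Then $h$ is real and $|h-h_0|\le\varepsilon/(80B)$. Theorem 1 applies with $\tilde\ell=\ell$, $\psi(\xi)=\imath\xi\hat h_0(\xi)/(2\pi)$ and $A\le R^C$. Its sample size is at most $(d/\varepsilon)^{\kappa_0}$, where $\kappa_0$ depends only on $\ell$. For $\kappa\ge\kappa_0$ large enough, this is at most $2^{d/2}/20$ whenever $\varepsilon\le1/2$ and $d\ge\kappa\log(1/\varepsilon)$. ∎
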